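\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the Berry--Esseen estimate for\\
randomized martingales with finite fourth moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dedecker, Merlev\`ede, Peligrad and Vishakha bounded the mean Kolmogorov
distance between a normal law and the law of a weighted sum of martingale
differences in $\mathbb{L}^4$, the weights forming an independent uniform
vector on the sphere. We give a short proof of their theorem, in which the
only quoted estimate is Esseen's smoothing inequality. By scale invariance the
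weights may be taken to be independent Gaussian variables. The characteristic
function is then expanded in a single telescoping sum, whose third order terms
are orthogonal as functions of the weights. The proof also shows that one term
of the original bound can be deleted.
\end{abstract}

\section{Introduction}

Fix $n\geq 2$ and a filtration $(\F_k)_{0\leq k\leq n}$, and write $\E_k$ for
$\E(\,\cdot\,|\F_k)$. Consider real martingale differences $d_1,\dots,d_n$ in
$\mathbb{L}^4$: each $d_k$ is $\F_k$-measurable and $\E_{k-1}(d_k)=0$. The
variables and the filtration may depend on $n$, and no stationarity is assumed.
The variances $b_k^2=\E(d_k^2)$ are normalized by
\begin{equation}\label{norm}
b_1^2+\dots+b_n^2=n .
\end{equation}

Let $\theta$ be uniform on the unit sphere of $\R^n$ and independent of $\F_n$,
and put $S_n(\theta)=\sum_{k=1}^n\theta_kd_k$. Let $N_\theta$ have the law
$\mathcal{N}(0,\sum_{k=1}^n\theta_k^2b_k^2)$ given $\theta$. The problem is to
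bound the mean of the conditional Kolmogorov distance
\[
\kappa_\theta(P_{S_n(\theta)},P_{N_\theta})
=\sup_{x\in\R}\big|\PP(S_n(\theta)\leq x\,|\,\theta)
-\PP(N_\theta\leq x\,|\,\theta)\big| .
\]

For independent summands with unit variances and bounded fourth moments,
Klartag and Sodin \cite{KS} showed that this mean is $O(1/n)$, although equal
weights only give $O(1/\sqrt n)$ in general. The gain comes from cancellation in
$\sum_k\theta_k^3\E(d_k^3)$. Bobkov, Chistyakov and G\"otze
\cite{BCG18,BCG20} developed a theory for dependent summands, and obtained the
rate $(\log n)/n$ for symmetric isotropic vectors under a second order
correlation condition. For isotropic log-concave vectors, Klartag \cite{K26}
recently simplified their approach and reached the rate $1/n$.

Martingale differences need not be symmetric or log-concave. Dedecker,
Merlev\`ede and Peligrad \cite{DMP} proved the rate $(\log n)^2/n$ for
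stationary ones in $\mathbb{L}^4$, under a weak dependence condition. They use
Lindeberg's method to pass to independent two-valued variables with suitable
third moments, and then treat these as in \cite{KS}. Non stationary arrays were
handled by Dedecker, Merlev\`ede, Peligrad and Vishakha \cite{DMPV}, who reduce
to the independent case through Jakubowski's principle of conditioning
\cite{J}. Both papers rely on \cite{BCG18} for the decay of the characteristic
function at high frequencies.

We prove the main theorem of \cite{DMPV} without any reduction to the theorem
for independent summands. The starting point is Lindeberg's telescoping sum
\cite{L} in its plainest form, with Gaussian replacements. Third moments are
then not matched, and they do not have to be. The $k$-th third order term
changes sign with the $k$-th weight, while the earlier terms do not depend on
that sign. These terms are therefore orthogonal, and this gives all the
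cancellation that is needed.

Section \ref{results} contains the statements, a comparison with the earlier
proof and an example. Section \ref{proofs} contains the proofs. Throughout,
$a\ll b$ means that $a\leq Cb$ for a universal constant $C$, and $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ are the Euclidean norm and scalar product. Sums with
no indicated range run from $1$ to $n$.

\section{Main results}\label{results}

Put $\delta_k=\E_{k-1}(d_k^2)-b_k^2$ and $m_k=\E_{k-1}(d_k^3)$. The coefficients
used in \cite{DMPV} are
\begin{gather*}
\alpha_n=\max_{1\leq k\leq n}\E(d_k^4),\qquad
\beta_n=\E\Big[\Big(\frac1n\sum_k m_k^2\Big)^{1/2}\Big],\\
\gamma_n=\sum_k\E|\delta_k|,\qquad
\sigma_4^2(n)=\frac1n\mathrm{Var}\Big(\sum_k d_k^2\Big).
\end{gather*}
Since $b_k^4\leq\alpha_n$ for every $k$, condition \eqref{norm} forces
$\alpha_n\geq1$.

\begin{theorem}\label{main}
Let $n\geq2$, and let $d_1,\dots,d_n$ be martingale differences in
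$\mathbb{L}^4$ satisfying \eqref{norm}. Then
\[
\E\big(\kappa_\theta(P_{S_n(\theta)},P_{N_\theta})\big)\ll
\frac{\gamma_n\log n+\beta_n(\log n)^{3/2}+\alpha_n(\log n)^2}{n}.
\]
\end{theorem}

\begin{remark}
Theorem 1 of \cite{DMPV} has the same hypotheses, and its bound is the one above
with $1+\sigma_4^2(n)\log n$ added to the numerator. It is thus contained in
Theorem \ref{main}.
\end{remark}

The paper \cite{DMPV} also gives a slower rate which does not involve
$\gamma_n$. A small change in our telescoping sum recovers it, in the following
form. This complement plays no part in the proof of Theorem \ref{main}.

\begin{theorem}\label{second}
Let $N$ be a standard normal variable independent of $\theta$. Under the
hypotheses of Theorem \ref{main},
\[
\E\big(\kappa_\theta(P_{S_n(\theta)},P_{N})\big)\ll
\frac{(\sigma_4(n)+\sqrt{\alpha_n})\log n}{\sqrt n}
+\frac{\beta_n(\log n)^{3/2}+\alpha_n(\log n)^2}{n}.
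\]
\end{theorem}

The bound in Theorem 3 of \cite{DMPV} is
\[
n^{-1/2}\big(1+c_2(n)\sigma_4^2(n)\log n+\beta_n(\log n)^{3/2}
+\alpha_n(\log n)^2\big),
\]
where $c_2^2(n)=n^{-1}\sum_{k,\ell}|\mathrm{Cov}(d_k^2,d_\ell^2)|\geq
\sigma_4^2(n)$. It follows from Theorem \ref{second}, because $\alpha_n\geq 1$
and $\sigma_4(n)\leq1+\sigma_4^3(n)\leq1+c_2(n)\sigma_4^2(n)$.

\subsection{Comparison with the earlier proof}

As in \cite{BCG18,DMP,DMPV}, we apply the smoothing inequality and cut the
integral at a frequency of order $\sqrt{\log n}$.

Most of the proof in \cite{DMPV} concerns the frequencies below this level. It
introduces a conditionally independent sequence, applies the Klartag--Sodin
expansion to the product of the conditional characteristic functions, and
divides by this product. The division requires an auxiliary stopped martingale,
estimates for two exceptional events, and three cases according to the size of
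the conditional variance. All of this is replaced here by the identity
\eqref{tele} and the orthogonality bound \eqref{orth}.

Above this level, \cite{DMPV} quotes two results of \cite{BCG18} together with
Burkholder's inequality. We prove the required estimate in Lemma \ref{high}. The
idea of that lemma, a small ball bound for the difference of two independent
copies, is due to \cite{BCG18}, and its combination with a fourth moment
inequality for martingales comes from \cite{DMP}. It is short here because the
Fourier transform of the spherical measure is replaced by an exact Gaussian. The
representation of $\theta$ as a normalized Gaussian vector is classical, and
serves in \cite{DMPV} to estimate moments of $\theta$. We use it to remove the
sphere from the problem at the outset.

\subsection{Example}

Deleting $\sigma_4^2(n)$ can change the order of the bound. Let $B$ be an event
of probability $n^{-2}$, and let $\varepsilon_1,\dots,\varepsilon_n$ be
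independent symmetric signs, independent of $B$. Take
\[
\F_k=\sigma(B,\varepsilon_1,\dots,\varepsilon_k),\qquad
d_k=\eta\,\varepsilon_k,\qquad
\eta=\Big(\frac{1+n\mathbf{1}_B}{1+1/n}\Big)^{1/2}.
\]
Then $b_k^2=1$, $\alpha_n=\E(\eta^4)\leq2$, $\beta_n=0$ and
$\gamma_n=n\E|\eta^2-1|\leq2$, so that Theorem \ref{main} gives the rate
$(\log n)^2/n$. However $\sigma_4^2(n)=n\mathrm{Var}(\eta^2)=n(n-1)/(n+1)$, and
the bound of \cite[Theorem 1]{DMPV} does not tend to zero.

\section{Proofs}\label{proofs}

\subsection{Preliminaries}

We use Esseen's smoothing inequality \cite[Chapter XVI, inequality (3.13)]{F} in
the following form. If a centered random variable $X$ has characteristic
function $\varphi$, and $\Phi$ is the standard normal distribution function,
then for all $v,T>0$,
\begin{equation}\label{esseen}
\sup_{x\in\R}|\PP(X\leq x)-\Phi(x/v)|\leq
\int_0^T\big|\varphi(t)-\e^{-t^2v^2/2}\big|\,\frac{dt}{t}+\frac{4}{vT}.
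\end{equation}

For a fixed $y\in\R^n$, let $\kappa(y)$ be the Kolmogorov distance between the
law of $\sum_ky_kd_k$ and $\mathcal{N}(0,\sum_ky_k^2b_k^2)$. Dilating both laws
does not change their distance, so $\kappa(cy)=\kappa(y)$ for $c>0$. Let
$\xi=(\xi_1,\dots,\xi_n)$ be independent of $\F_n$, with independent
$\mathcal{N}(0,1/n)$ coordinates. As $\xi/\|\xi\|$ has the law of $\theta$,
\begin{equation}\label{gauss}
\E\big(\kappa_\theta(P_{S_n(\theta)},P_{N_\theta})\big)
=\E\kappa(\theta)=\E\kappa(\xi).
\end{equation}
We have $\E\xi_k^2=n^{-1}$, $\E\xi_k^4=3n^{-2}$ and $\E\xi_k^6=15n^{-3}$. From
now on,
\[
S_k=\sum_{j\leq k}\xi_jd_j\quad(S_0=0),\qquad V^2=\sum_k\xi_k^2b_k^2,\qquad
f(t)=\E(\e^{\ii tS_n}\,|\,\xi).
\]

\subsection{The telescoping sum for randomized partial sums}

\begin{lemma}\label{low}
For every $t\geq0$,
\[
\E\big|f(t)-\e^{-t^2V^2/2}\big|\leq
\frac{\gamma_nt^2+\beta_nt^3+\alpha_nt^4}{n}.
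\]
\end{lemma}

\begin{proof}
Put $w_k=\exp\big(-\frac{t^2}{2}\sum_{j>k}\xi_j^2b_j^2\big)$ and
$Z_k=w_k\e^{\ii tS_{k-1}}$, so that $|Z_k|\leq1$. Summing the increments of
$w_k\e^{\ii tS_k}$ gives
\begin{equation}\label{tele}
\e^{\ii tS_n}-\e^{-t^2V^2/2}
=\sum_kZ_k\big(\e^{\ii t\xi_kd_k}-\e^{-t^2\xi_k^2b_k^2/2}\big).
\end{equation}
By Taylor's formula and $\E_{k-1}(d_k)=0$,
\begin{equation}\label{taylor}
\E(\e^{\ii t\xi_kd_k}\,|\,\F_{k-1},\xi)-\e^{-t^2\xi_k^2b_k^2/2}
=-\frac{t^2}{2}\xi_k^2\delta_k-\frac{\ii t^3}{6}\xi_k^3m_k+r_k,
\end{equation}
where $|r_k|\leq t^4\xi_k^4\big(\E_{k-1}(d_k^4)/24+b_k^4/8\big)$, and hence
$\E|r_k|\leq\alpha_nt^4/(2n^2)$. The variable $Z_k$ is measurable with respect
to $\F_{k-1}\vee\sigma(\xi)$. So, when we condition \eqref{tele} on $\xi$, its
$k$-th bracket may be replaced by \eqref{taylor}. This yields
\begin{equation}\label{three}
\E\big|f(t)-\e^{-t^2V^2/2}\big|\leq\frac{\gamma_nt^2}{2n}
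+\frac{t^3}{6}\,\E\Big|\sum_kZ_k\xi_k^3m_k\Big|+\frac{\alpha_nt^4}{2n}.
\end{equation}

If $j<k$, replacing $\xi_k$ by $-\xi_k$ leaves $Z_j\xi_j^3$ unchanged and
reverses the sign of $Z_k\xi_k^3$. It also preserves the law of $\xi$ given
$\F_n$. The variables $Z_k\xi_k^3$ are therefore orthogonal given $\F_n$, and
since the $m_k$ are $\F_n$-measurable,
\begin{equation}\label{orth}
\E\Big(\Big|\sum_kZ_k\xi_k^3m_k\Big|^2\,\Big|\,\F_n\Big)
\leq\frac{15}{n^3}\sum_km_k^2 .
\end{equation}
By the conditional Cauchy--Schwarz inequality, the expectation on the right of
\eqref{three} is at most $\sqrt{15}\,\beta_n/n$.
\end{proof}

\subsection{High frequencies}

\begin{lemma}\label{high}
For every $t\geq0$,
\[
\E|f(t)|\ll\e^{-t^2/16}+\frac{\alpha_n+\gamma_n}{n}.
\]
\end{lemma}

\begin{proof}
Let $d'$ be a copy of $d=(d_1,\dots,d_n)$, independent of $(d,\xi)$.
Integrating first in $\xi$,
\[
\E|f(t)|^2=\E\,\e^{\ii t\langle\xi,d-d'\rangle}
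=\E\,\e^{-t^2\|d-d'\|^2/(2n)}.
\]
If $\max(\|d\|^2,\|d'\|^2)\geq n/2$ and $\langle d,d'\rangle\leq n/8$, then
$\|d-d'\|^2\geq n/4$. Hence
\begin{equation}\label{ball}
\E|f(t)|^2\leq\e^{-t^2/8}+\PP(\|d\|^2<n/2)^2
+(8/n)^4\,\E\langle d,d'\rangle^4 .
\end{equation}

For the second term, write
\begin{equation}\label{doob}
\|d\|^2-n=\sum_k\big(d_k^2-\E_{k-1}(d_k^2)\big)+\sum_k\delta_k .
\end{equation}
The first sum has orthogonal terms, so its second moment is at most $n\alpha_n$.
The second sum has $\mathbb{L}^1$ norm at most $\gamma_n$. If $\|d\|^2<n/2$, one
of them exceeds $n/4$ in absolute value, so
$\PP(\|d\|^2<n/2)\leq(16\alpha_n+4\gamma_n)/n$.

For the third term, $M_k=\sum_{j\leq k}d_jd_j'$ is a martingale for the
filtration generated by the pairs $(d_j,d_j')$, and
$\E(d_kd_k')^4\leq\alpha_n^2$. Apply the inequality
$(x+y)^4\leq x^4+4x^3y+8x^2y^2+3y^4$, whose two sides differ by $2y^2(x-y)^2$,
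with $x=M_{k-1}$ and $y=d_kd_k'$. The term $4x^3y$ has mean zero, so by the
Cauchy--Schwarz inequality
\[
\E M_k^4\leq\E M_{k-1}^4+8\alpha_n(\E M_{k-1}^4)^{1/2}+3\alpha_n^2
\leq\big((\E M_{k-1}^4)^{1/2}+4\alpha_n\big)^2 .
\]
Thus $\E\langle d,d'\rangle^4=\E M_n^4\leq(4n\alpha_n)^2$. It remains to insert
these two bounds in \eqref{ball} and take square roots.
\end{proof}

\subsection{End of the proof of Theorem \ref{main}}\label{end}

We have $\E V^2=1$ and $\mathrm{Var}(V^2)=2n^{-2}\sum_kb_k^4\leq2\alpha_n/n$, so
$\PP(V^2<1/2)\leq8\alpha_n/n$. On this event we bound $\kappa(\xi)$ by $1$. On
its complement we apply \eqref{esseen}, for fixed $\xi$, with $v=V$ and $T=4n$.
Cutting the integral at $T_0=4\sqrt{\log n}\in[1,4n]$, we obtain
\[
\E\kappa(\xi)\leq\frac{8\alpha_n+\sqrt2}{n}
+\int_0^{T_0}\E\big|f(t)-\e^{-t^2V^2/2}\big|\,\frac{dt}{t}
+\int_{T_0}^{4n}\big(\E|f(t)|+\e^{-t^2/4}\big)\frac{dt}{t}.
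\]
By Lemma \ref{low}, the first integral is at most
$(\gamma_nT_0^2+\beta_nT_0^3+\alpha_nT_0^4)/n$. By Lemma \ref{high} and
$\e^{-T_0^2/16}=1/n$, the second is $\ll(1+\alpha_n+\gamma_n)(\log n)/n$. Since
$\alpha_n\geq1$ and $n\geq2$, the theorem follows from \eqref{gauss}. \qed

\subsection{Proof of Theorem \ref{second}}

We first show that Theorem \ref{main} remains true when $\gamma_n$ is replaced by
\[
\Gamma_n=n\,\E\Big|\sum_k\xi_k^2\delta_k\Big| .
\]
By Subsection \ref{end}, it suffices to check this for the two lemmas. In Lemma
\ref{high}, $\gamma_n$ served only as a bound for $\E|\sum_k\delta_k|$, and this
quantity is at most $\Gamma_n$ by Jensen's inequality in $\xi$.

In Lemma \ref{low} we now build $w_k$ from the conditional variances, a familiar
device in Lindeberg's method for martingales (see for example \cite{B}). Put
\[
a_k=\frac{t^2}{2}\xi_k^2\,\E_{k-1}(d_k^2),\qquad
u_k=\sum_{j\leq k}a_j-\frac{t^2V^2}{2},\qquad w_k=\min(1,\e^{u_k}),
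\]
and again $Z_k=w_k\e^{\ii tS_{k-1}}$. As $w_0=\e^{-t^2V^2/2}$, the identity
\eqref{tele} becomes
\begin{gather*}
\e^{\ii tS_n}-\e^{-t^2V^2/2}
=\sum_kZ_k\big(\e^{\ii t\xi_kd_k}-\e^{-a_k}\big)+R,\\
R=(1-w_n)\e^{\ii tS_n}+\sum_k(w_k\e^{-a_k}-w_{k-1})\e^{\ii tS_{k-1}} .
\end{gather*}
Write $u^{\pm}=\max(\pm u,0)$. The sequence $u_k^+$ is nondecreasing and starts
at $0$. Moreover $w_n=\e^{-u_n^-}$ and
$w_k\e^{-a_k}=w_{k-1}\e^{-(u_k^+-u_{k-1}^+)}$. Therefore
\[
|R|\leq u_n^-+\sum_k(u_k^+-u_{k-1}^+)=|u_n|,\qquad\text{and}\qquad
\E|u_n|=\frac{\Gamma_nt^2}{2n}.
\]
With $\e^{-a_k}$ on the left of \eqref{taylor}, the term in $\delta_k$
disappears. The bound on $\E|r_k|$ is unchanged, since
$\E[(\E_{k-1}(d_k^2))^2]\leq\alpha_n$. The new $w_k$ still lies in $[0,1]$, is
$\F_{k-1}\vee\sigma(\xi)$-measurable, and is even in each coordinate of $\xi$.
So \eqref{three} holds with $\Gamma_n$ in place of $\gamma_n$, and \eqref{orth}
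holds as before. This proves the claim.

Next, using \eqref{doob} and $\E\delta_k^2\leq\alpha_n$,
\[
\Gamma_n^2\leq n^2\,\E\Big(\sum_k\xi_k^2\delta_k\Big)^2
=\E\Big(\sum_k\delta_k\Big)^2+2\sum_k\E\delta_k^2
\leq2n\sigma_4^2(n)+4n\alpha_n .
\]
This gives the bound of Theorem \ref{second} with $N_\theta$ in place of $N$.

Finally, let $\rho(a,b)$ be the Kolmogorov distance between $\mathcal{N}(0,a)$
and $\mathcal{N}(0,b)$. We have $\rho(a,1)\leq2|a-1|$. Indeed, this is trivial
for $a<1/2$, and on $[1/2,\infty)$ the derivative of $a\mapsto\Phi(x/\sqrt a)$
is bounded by $1$ in absolute value, for every $x$. By scale invariance and the
triangle inequality,
\[
\E\big(\kappa_\theta(P_{N_\theta},P_N)\big)=\E\rho(V^2,\|\xi\|^2)
\leq2\,\E|V^2-1|+2\,\E\big|\|\xi\|^2-1\big|\ll\sqrt{\alpha_n/n},
\]
which completes the proof. \qed

\end{document}
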